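# The Price of Pooling: Covariate-Shift Robust Transfer Learning Needs Source Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** TransFusion (He, Sun, Liu and Li, 2024a) estimates an $s$-sparse target regression vector from $K$ sources within $\ell_1$-distance $h$ at the rate $s\log p/N+h\sqrt{\log p/n_T}$, even under covariate shift. It uses the label recording which source each observation came from. We show that this requirement cannot be removed. Without labels, the minimax rate over a wide range of sample sizes is $s\log p/N+h^2\wedge(s\log p/n_T)$. The lower bound covers every estimator, and two large sources already cause a polynomial loss. The largest possible loss is of order exactly $\sqrt s$. We also determine how much data can substitute for the labels. In a polynomial regime, $p^{\Theta(K)}$ observations are necessary and sufficient. With many sources, the excess error decays only as $h^2/\log N$, up to powers of $\log p$.

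---

A high-dimensional regression with a small sample can benefit from larger samples drawn from related populations. Suppose that the target coefficient is $s$-sparse in $\mathbb R^p$ and that $K$ source coefficients lie within $\ell_1$-distance $h$ of it. When all covariates share one distribution, it is rate-optimal to merge the samples, fit a Lasso, and correct the fit on the target (Li, Cai and Li, 2022).

Under covariate shift, the guarantee for that procedure acquires a factor $C_\Sigma$, which can be of order $\sqrt p$. He et al. (2024a) remove this factor with TransFusion, which fits one coefficient vector per source and penalizes their differences from the target. The method therefore needs the *source label* of every observation. Their case against pooling compares two upper bounds, so it leaves open that a better use of the merged sample could do equally well. This matters because provenance is often lost, and because a recorded source is often itself a union of populations. We first ask:

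*Can any estimator be robust to covariate shift without source labels?*

A merged sample comes from a finite mixture, and enough data should eventually reveal its structure. So we also ask:

*How many observations does it take to replace the labels?*

Let $n_T$ be the target sample size, $n_S$ the size of each source sample, and $N=Kn_S+n_T$. We obtain three results.

- **A lower bound for all estimators.** We construct well-conditioned sources that are informative separately, but whose union is statistically close to noise. The construction works for every $K\ge2$, and also when sources are merged only in pairs.
- **The exact price of pooling.** If $n_S/n_T$ is at most polynomial in $K$ and $K\log N\le c\,s\log p$, the minimax rate without labels is $s\log p/N+h^2\wedge(s\log p/n_T)$. Labels can improve the risk by a factor of order $\sqrt s$, and never by more.
- **The amount of data that replaces labels.** We give label-free estimators that reach the TransFusion rate, up to logarithms, for very large $N$. In a polynomial regime the required size is $p^{\Theta(K)}$. For $K\ge\log N$ we find the minimax rate up to powers of $\log p$, however large $N$ is.

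**Related Works.**

**Transfer learning.** Besides TransFusion, Li, Zhang, Cai and Li (2023) and He et al. (2024b) handle covariate shift by fitting source-specific parameters. The closest work on pooling is Li, Liu, He and Zhang (2023). They give an example in which two-step pooled procedures can fail, and bound the error of a more heavily penalized pooled Lasso by $s(\log p/N+h^2)$. Those results concern particular procedures. To our knowledge, the best previous lower bound for all label-free estimators in this model is the labeled bound (2) below.

**Unknown source quality.** Hanneke and Kpotufe (2022), Hanneke and Xu (2026), and Chakraborty and Maity (2026) study the cost of not knowing which sources are good. Here all sources are equally good and $h$ is known. Zhu et al. (2025) compare the Bayes risks of classifiers with and without domain information, whereas we estimate one fixed target.

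**Mixture models.** Rates of the form $N^{-\Theta(1/K)}$ are familiar for recovering mixture components (Heinrich and Kahn, 2018; Wu and Yang, 2020), and grouped observations are known to help in mixed regression (Kong et al., 2020). These results do not imply ours, because transfer does not require recovering the components. Indeed, pooling is optimal when there is no covariate shift.

**Notation.** We write $\wedge$ and $\vee$ for minimum and maximum, $\mathbf 1$ for the all-ones vector, and $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm. Constants $c,C,c_0,\dots$, and those hidden in $\lesssim$ and $\asymp$, depend only on $\kappa$ in Assumption 1 unless stated otherwise.

## 1 Preliminaries

Task $k\in\{0,\dots,K\}$ supplies i.i.d. pairs $(x,y)$ with
$$y=x^\top\beta^{(k)}+\epsilon .$$
The tasks are independent. Task $0$ is the target and has $n_T$ observations, and every other task has $n_S$.

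**Model Shift.** Put $\delta^{(k)}=\beta^{(k)}-\beta^{(0)}$. For a given $h>0$, we require $\|\beta^{(0)}\|_0\le s$ and $\|\delta^{(k)}\|_1\le h$ for all $k$.

**Covariate Shift.** The design laws are unknown and may differ between tasks.

**Assumption 1 (Designs).** Each design law belongs to the class $\mathcal D$ defined by
$$\mathbb E e^{\theta^\top x}\le e^{\kappa\|\theta\|_2^2/2}\ \text{ for all }\theta,\qquad \operatorname{Cov}(x)\succeq I/\kappa .$$
Here $\kappa$ is a fixed, sufficiently large constant.

**Assumption 2 (Errors).** The errors are $N(0,1)$ and independent of the covariates.

This is the model of He et al. (2024a) with a common radius $h$ and unit noise variance. Throughout, we assume $K\ge2$, $s\le\sqrt p$, $p\ge C_0$ and $n_S\ge n_T\ge C_0s\log p$ for a large constant $C_0$. We set
$$L=\log(N/n_T)>1 .$$

**Definition 1 (Risk with merged sources).** Let $\Pi$ be a partition of the sources. A *$\Pi$-estimator* sees the target sample and, for each cell of $\Pi$, the unordered union of the samples in that cell. It may know $s,h,K$ and $\kappa$. Let $\mathcal R_\Pi$ be the infimum of all $t$ for which some $\Pi$-estimator satisfies
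$$\mathbb P\big(\|\hat\beta-\beta^{(0)}\|_2^2>t\big)\le1/4$$
in every admissible model. We write $\mathcal R_{\rm lab}$ when all cells are singletons and $\mathcal R_{\rm pool}$ when there is one cell.

Thus $\mathcal R_{\rm pool}$ covers Oracle Trans-Lasso with any tuning. It also covers any procedure that first clusters the merged sample and then runs TransFusion.

Two known results serve as benchmarks. Suppose that $n_S>n_T$, $n_S\gtrsim K^2s\log p$ and $h\sqrt{\log p/n_T}+Ks\log p/n_S=o(1)$. Then Theorem 2 of He et al. (2024a) gives
$$\mathcal R_{\rm lab}\lesssim\frac{s\log p}{N}+h\sqrt{\frac{\log p}{n_T}} .\tag{1}$$
Theorem 2 of Li, Cai and Li (2022), whose argument we recall after Lemma 1, gives
$$\mathcal R_{\rm lab}\gtrsim\frac{s\log p}{N}+\frac{s\log p}{n_T}\wedge h\sqrt{\frac{\log p}{n_T}}\wedge h^2 .\tag{2}$$

## 2 The Minimax Rate without Source Labels

### 2.1 Lower Bound

**Theorem 1.** *Suppose that every cell of $\Pi$ contains at least $M\ge2$ sources, and that $|\Pi|\,M\log N\le c_0s\log p$. Put*
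$$r_M=\lfloor M/2\rfloor+1,\qquad B^2=L\wedge\log(e+M/L)\ge1 .$$
*Then*
$$\mathcal R_\Pi\gtrsim\frac{s\log p}{N}+\min\left\{\frac{s\log p}{n_T},\ \ \frac{B^2}{L}\,h^2,\ \ \frac{r_M}{L}\Big(\frac{s\log p}{N}\Big)^{1/r_M}\right\}.\tag{3}$$
*The bound remains true under the restriction $\sum_k\delta^{(k)}=0$.*

The first entry of the minimum is the error of ignoring the sources. The second is the price of lost labels: it is essentially $h^2$, where (1) has $h\sqrt{\log p/n_T}$. The third reflects the information left in high moments of the merged sample. Its exponent shrinks as more sources are merged.

**Remark 1 (Diversity does not help).** The restriction $\sum_k\delta^{(k)}=0$ is the case $\varepsilon_D=0$ of the source diversity in He et al. (2024a, Definition 1). The obstruction therefore arises even in the setting most favorable to TransFusion.

### 2.2 Matching Upper Bound

The next result is a standard oracle inequality for a misspecified Lasso, in the style of Bickel, Ritov and Tsybakov (2009). We include it to show that Theorem 1 is sharp.

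**Theorem 2.** *Let $h\le1$. The Lasso on all $N$ observations, with penalty $\lambda=C\sqrt{\log p/N}$, satisfies*
$$\|\hat\beta-\beta^{(0)}\|_2^2\lesssim \frac{s\log p}{N}+h^2$$
*with probability at least $1-C/p$. Using the target-only Lasso instead when $h^2>s\log p/n_T$ gives, for every $h$,*
$$\mathcal R_{\rm pool}\lesssim\mathcal U:=\frac{s\log p}{N}+h^2\wedge\frac{s\log p}{n_T}.$$

**Corollary 1.** *Suppose that $K\log N\le c_0s\log p$.*

1. *If $n_S\le K^an_T$ for a fixed $a$, then $\mathcal R_{\rm pool}\asymp\mathcal U$, with constants that may depend on $a$.*
2. *If $\dfrac{N}{s\log p}\le\Big(\dfrac{n_T}{s\log p}\Big)^{\lfloor K/2\rfloor+1}$, then $\mathcal U/L\lesssim\mathcal R_{\rm pool}\lesssim\mathcal U$.*

In the first regime, no label-free method improves on the rate of the better of two ordinary Lasso fits.

**Remark 2 (The largest gain from labels is of order $\sqrt s$).** A minimum is at most a geometric mean, so
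$$h^2\wedge\frac{s\log p}{n_T}\le\sqrt s\,h\sqrt{\frac{\log p}{n_T}} .$$
Theorem 2 and (2) thus give $\mathcal R_{\rm pool}\lesssim\sqrt s\,\mathcal R_{\rm lab}$ in all cases.

For the converse, let $s\to\infty$ with $K=\lceil s^{1/6}\rceil$, $n_S=K^2n_T$, $N\le p$ and $h^2=s\log p/n_T$. Then (1), (2) and Corollary 1 give
$$\mathcal R_{\rm lab}\asymp\frac{\sqrt s\log p}{n_T},\qquad \mathcal R_{\rm pool}\asymp\frac{s\log p}{n_T}.$$
So the worst-case advantage of TransFusion over optimal pooling is governed by $\sqrt s$, rather than by $C_\Sigma$.

### 2.3 Understanding What Pooling Destroys

Two sources already show the mechanism. Let $z$ be a standard Gaussian block of features. Let the target signal be $\rho t$, where $t=v^\top z$ for an unknown sparse unit vector $v$. Draw a sign $\chi$ with $\mathbb E[\chi\mid z]=-t/R$ whenever $|t|\le R$.

The first source records an extra feature $x_1=\chi$ and has contrast $he_1$. The second records $x_1=-\chi$ and has contrast $-he_1$. In both sources,
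$$y=\rho t+h\chi+\epsilon .$$
With labels, $\chi$ is observed and regression can adjust for it. After pooling, $x_1$ is an independent fair sign and $\chi$ is a hidden confounder. If $h=R\rho$, the pooled regression function vanishes wherever $|t|\le R$.

A contrast on one coordinate has thus erased a signal spread over $s$ coordinates. The direction $v$ survives only in the tails and in higher conditional moments. With more sources we also remove those moments, using the non-subtractive dither of quantization theory (Gray and Stockham, 1993; Wannamaker et al., 2000).

These designs are not Gaussian, but a polynomial separation also holds for Gaussian designs.

**Proposition 1.** *Suppose that $K\log N\le c_0s\log p$. Even if all designs are Gaussian with covariance eigenvalues in $[1/2,3/2]$,*
$$\mathcal R_{\rm pool}\gtrsim\frac{s\log p}{n_S}\wedge h^2\sqrt{\frac{s\log p}{n_S}} .$$

For example, let $K\to\infty$ with $s=K^3$, $n_S=2n_T\asymp K^2s\log p$ and $h^2=1/K$. TransFusion then has error $O(K^{-3})$, while $\mathcal R_{\rm pool}\gtrsim K^{-2}$.

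## 3 Replacing Labels by Data

The last two entries of the minimum in (3) decay very slowly in $N$. We now show that both kinds of decay occur.

**Theorem 3.** *Let $h\le1$.*

*(a) For every $N$,*
$$\mathcal R_{\rm pool}\lesssim\frac{\log p}{\sqrt{n_T}}\Big(h\sqrt{\log p}+\sqrt{Kp^3}\,N^{-1/(4K)}\Big).$$

*(b) For every $K$ and every integer $d\ge2$ with $N\ge(C_1dp/h^2)^{2d}$,*
$$\mathcal R_{\rm pool}\lesssim\frac{h^2\log^3p}{d}+\frac d{n_T}.$$

The estimators do not recover the source coefficients. Assumption 1 allows discrete designs, so the anti-concentration used for that purpose (Karmalkar, Klivans and Kothari, 2019) is unavailable. Instead, the merged sample gives a confidence set for $\beta^{(0)}$ of small geometric complexity, and the target sample selects a point from it.

**Corollary 2.** *Let $s\to\infty$, with $p=s^3$, $n_T=\lceil s^2\log p\rceil$, $h=s^{-1/2}$, $2\le K\le s^{1/5}$ and $n_S\ge\sqrt s\,n_T$. Then $\mathcal R_{\rm lab}\asymp s^{-3/2}$, whereas*
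$$\mathcal R_{\rm pool}\gtrsim\frac1{Ks\log s}\quad\text{if }N\le s^{\lfloor K/2\rfloor+2},\qquad\quad \mathcal R_{\rm pool}\lesssim\frac{\log s}{s^{3/2}}\quad\text{if }N\ge s^{21K}.$$

Here TransFusion needs fewer than $p$ observations in total. Coming within a logarithmic factor of its accuracy without labels takes $p^{\Theta(K)}$.

**Corollary 3.** *Suppose that $K\ge\log N$, $n_T\le p$ and $\log p/n_T\le h^2\le s\log p/n_T$. Then $\Phi\lesssim\mathcal R_{\rm pool}\lesssim\Phi\log^4p$, where*
$$\Phi=\frac{s\log p}{N}+h\sqrt{\frac{\log p}{n_T}}+\frac{h^2}{\log N}.$$

In particular, the factor $1/L$ multiplying $h^2$ in (3) cannot be removed in general.

**Remark 3 (Coarse labels).** In the setting of Corollary 2, let $K$ be even and $N\le s^3$, and merge the sources only in pairs. Theorem 1 with $M=2$ gives $\mathcal R_\Pi\gtrsim1/(s\log s)$, within a logarithm of the target-only rate $1/s$. Losing one bit of each label can thus remove almost all the benefit of transfer.

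## 4 Conclusion

The robustness of TransFusion depends on information that pooling discards. Without source labels, the shift term rises from $h\sqrt{\log p/n_T}$ to essentially $h^2$, and undoing this loss can take a sample exponential in $K$.

Several points remain open. We have not determined the constant in the exponent $\Theta(K)$, the logarithmic factors in Section 3, or the exact rate for Gaussian designs. The estimators in Theorem 3 use the known noise variance and are not claimed to be computationally efficient.

## A Proof of Theorems

Write $H=s\log p$. Since $H\le n_T$, every $r\ge1$ satisfies
$$(H/N)^{1/r}=e^{-L/r}(H/n_T)^{1/r}\ge e^{-L/r}H/n_T.\tag{4}$$
Let $\mathcal V$ be the set of $s$-sparse unit vectors supported on the last $\lfloor p/2\rfloor$ coordinates. The lower bounds use the next two lemmas. All lemmas are proved in Appendix B.

**Lemma 1 (Fano).** *There is $c_1>0$ with the following property. Suppose that for each $v\in\mathcal V$ there is an admissible model with $\beta^{(0)}=\rho v$ and data law $\mathbb P_v$. If one law $\mathbb Q$ satisfies $\mathrm{KL}(\mathbb P_v\|\mathbb Q)\le c_1H$ for all $v$, then the minimax risk based on these data is at least $\rho^2/8$.*

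With $N(0,I)$ designs this recovers (2). For the first term, take all contrasts equal to zero. For the second, take all source coefficients equal to zero, sparsity $s'=s\wedge\lceil h\sqrt{n_T/\log p}\rceil$, and $\rho^2=c\min\{h^2/s',\,s'\log p/n_T\}$.

Because the source sizes are fixed, a merged sample is not i.i.d. A crude comparison suffices here; see Han and Niles-Weed (2024) for finer ones.

**Lemma 2 (Shuffling).** *Draw $n/M$ independent observations from each of $P_1,\dots,P_M$ and shuffle them uniformly. Let $\mathbb P$ be the resulting law and $\bar P=M^{-1}\sum_kP_k$. For every law $Q$,*
$$\mathrm{KL}(\mathbb P\|Q^{\otimes n})\le n\,\mathrm{KL}(\bar P\|Q)+M\log(n+1).$$

### A.1 Proof of Theorem 1

The term $H/N$ was just obtained with zero contrasts. Let $\rho^2$ be $c$ times the minimum in (3), for a small constant $c$. We show that $\mathcal R_\Pi\ge\rho^2/8$.

**Step 1: Parameters.** Set
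$$R=2\sqrt L,\quad r=r_M\wedge\lceil L\rceil,\quad q=\lfloor r/2\rfloor,\quad w=\lceil q/B\rceil,\quad m=q+w+r-2 .$$
Then $r\ge2$, $q\ge r/3$, $r-1\le2q$ and $1\le w\le q$. Using $\log(e+M)\le r_M$, we also have
$$B^2\le r\wedge L,\qquad 2w\le m\le2r-2\le M\wedge2L,\qquad me^{B^2}\le m(e+M/L)\le5M.\tag{5}$$
Moreover,
$$\rho^2\le ec\,\frac rL\,(H/N)^{1/r}.\tag{6}$$
This holds by definition when $r=r_M$, and by (4) when $r=\lceil L\rceil$.

Let $\mathcal G=\{-\frac{m-1}2,-\frac{m-3}2,\dots,\frac{m-1}2\}$, and let $\operatorname{rd}$ round a point of $[-m/2,m/2]$ to the nearest element of $\mathcal G$. With $U_0,\dots,U_{r-1}$ i.i.d. uniform on $[-1/2,1/2]$, define the dither
$$D=wU_1+U_2+\dots+U_{r-1}.$$
For $|\tau|\le q/2$ we have $|D-\tau|\le m/2$, so we may define $E_\tau=\tau+\operatorname{rd}(D-\tau)$.

**Lemma 3 (Dither).** *For $|\tau|\le q/2$, we have $|E_\tau|\le3q/2$ and $\mathbb EE_\tau^j=\mathbb E(D+U_0)^j$ for $1\le j\le r-1$.*

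**Step 2: A block of sources.** Fix $v\in\mathcal V$ and a block size $M'\in[M,2M)$. The hypothesis on $M$ ensures that $M'\le p/2$.

Form a list $a_1,\dots,a_{M'}$ whose first $m$ entries are $g/w$ for $g\in\mathcal G$. Fill the remaining places with equally many entries $+1$ and $-1$, and with one zero if necessary. The list is symmetric about zero.

For $k\le M'$, source $k$ generates $x=(u,z)\in\mathbb R^{M'}\times\mathbb R^{p-M'}$ as follows.

1. Draw $z\sim N(0,I)$, $\zeta\sim N(0,1)$ and $D$ independently. Put $t=v^\top(0,z)$, and let $\bar t$ be $t$ clipped to $[-R,R]$.
2. Set $T=q\bar t/(2R)$ and $J=\operatorname{rd}(D-T)$. Let $\ell\le m$ be the index with $a_\ell=J/w$.
3. Draw a permutation $\sigma$ uniformly subject to $\sigma(k)=\ell$, and set $u_j=a_{\sigma(j)}+\zeta/\sqrt{M'}$.

**Lemma 4 (Admissibility).** *Each of these design laws belongs to $\mathcal D$, for an absolute constant $\kappa$.*

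Take
$$\beta^{(0)}=\rho v,\qquad\delta^{(k)}=\frac{2R\rho w}{q}\,\big(e_k-\mathbf 1/M',\ 0\big).$$
These contrasts sum to zero over the block. Since $q\ge r/3\ge B/3$, we have $w/q\le1/B+1/q\le4/B$. Hence $\|\delta^{(k)}\|_1\le32\sqrt L\,\rho/B\le h$ for small $c$.

The list sums to zero, so $(e_k-\mathbf 1/M')^\top u=J/w$. In every source of the block, the response is therefore
$$y=\frac{2R\rho}{q}(T+J)+\rho(t-\bar t)+\epsilon.\tag{7}$$

**Step 3: The average law of a block.** Let $\bar P_v$ be the law of $(x,y)$ when $k$ is uniform on the block. Given $(z,D,\zeta,\epsilon)$, the permutation $\sigma$ is then uniform among all permutations. By (7), $u$ is thus independent of $(z,y)$, and its law does not depend on $v$.

Let $\nu_\tau$ be the law of $(2R\rho/q)E_\tau$. It is supported on $[-A,A]$, where $A=3R\rho$. Let $Q$ have the same covariate law as $\bar P_v$, with an independent response of law $\nu_0*N(0,1)$. Then $Q$ does not depend on $v$.

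We use the following standard estimate; compare Wu and Yang (2020).

**Lemma 5 (Moment matching).** *Let $\nu,\nu'$ be centered laws on $[-A,A]$ whose first $r-1$ moments agree, where $r\ge2$ and $A^2\le r$. Then*
$$\mathrm{KL}\big(\nu*N(0,1)\,\|\,\nu'*N(0,1)\big)\le(25A^2/r)^r .$$

Condition on $x$. If $|t|\le R$, then Lemmas 3 and 5 and inequality (6) bound the conditional divergence by
$$(900L\rho^2/r)^r\le(900ec)^rH/N\le900ec\,H/N,$$
provided $900ec\le1$. If $|t|>R$, joint convexity bounds it by $(\rho|t|+2A)^2/2\le25\rho^2t^2$. Finally,
$$\mathbb E\big[t^2\,1\{|t|>R\}\big]\lesssim e^{-R^2/4}=n_T/N,\qquad \rho^2\le cH/n_T .$$
Together these give
$$\mathrm{KL}(\bar P_v\|Q)\le Cc\,H/N.\tag{8}$$

**Step 4: All sources.** Write the size of each cell of $\Pi$ as $jM+M'$, with $j\ge0$ and $M\le M'<2M$. Fill its first part with $j$ copies of the block of size $M$, and its second part with the block of size $M'$. Give the target the design $N(0,I)$.

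Reveal each part as a separately shuffled sample, which can only help the estimator. For the reference law, use the appropriate power of $Q$ on each part and a zero coefficient on the target. By Lemma 2 and (8), the total divergence is at most
$$n_T\rho^2/2+Cc\,H+3|\Pi|M\log(N+1)\le c_1H$$
when $c$ and $c_0$ are small. Lemma 1 completes the proof. ∎

### A.2 Proof of Theorem 2

Stack the data as $y=X\beta^{(0)}+\xi+\epsilon$, where $\xi_i=x_i^\top\delta^{(k)}$ for a row from task $k$. With probability at least $1-C/p$,
$$\frac{\|\xi\|_2^2}N\le Ch^2,\qquad\frac{\|X^\top\epsilon\|_\infty}N\le\frac\lambda2,\qquad\frac{\|X\theta\|_2^2}N\ge c\|\theta\|_2^2-C\frac{\log p}N\|\theta\|_1^2\quad\text{for all }\theta.$$
The first two bounds follow from Bernstein's inequality. For the third, Bernstein's inequality and a net control the Gram matrix on all $(cN/\log p)$-sparse vectors, and the deterministic Lemma 13 of Loh and Wainwright (2012) extends the bound to all vectors. These steps need independent rows but not identically distributed ones.

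Let $\Delta=\hat\beta-\beta^{(0)}$. The Lasso basic inequality and the bound $\xi^\top X\Delta\le\|\xi\|_2^2+\|X\Delta\|_2^2/4$ give
$$\frac{\|X\Delta\|_2^2}{4N}+\frac\lambda2\|\Delta\|_1\le\Gamma:=Ch^2+2\lambda\sqrt s\,\|\Delta\|_2 .$$
Consequently,
$$\|\Delta\|_2^2\lesssim\Gamma+\Gamma^2\lesssim h^2+\sqrt{H/N}\,\|\Delta\|_2+(H/N)\|\Delta\|_2^2 .$$
Since $H/N\le1/C_0$, it follows that $\|\Delta\|_2^2\lesssim h^2+H/N$. On the target sample alone $\xi=0$, and the same argument gives $H/n_T$. ∎

### A.3 Proof of Proposition 1

We use Gaussian covariance perturbations, as in Cai and Guo (2017), with the mixture now taken over sources. Let
$$\tau_1=(cH/n_S)^{1/4}\le1/2,\qquad\tau_2=\tau_1\wedge(h/4).$$
Put $b_k=e_k-\mathbf 1/K$ on the first $K$ coordinates, and let $\omega=\|b_k\|_2^2=1-1/K$. For $v\in\mathcal V$, let $f=(-\tau_1v,\tau_2)\in\mathbb R^{p+1}$. This vector is orthogonal to every $b_k$.

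In source $k$, draw
$$(x,y')\sim P_k=N(0,I+A_k),\qquad A_k=b_kf^\top+fb_k^\top.$$
The design covariance is $I-\tau_1(b_kv^\top+vb_k^\top)$, whose eigenvalues lie in $[1/2,3/2]$. The regression coefficient of $y'$ on $x$ and the residual variance are
$$\eta\,(b_k+\tau_1\omega v)\quad\text{and}\quad\varsigma^2=1-\eta\tau_2\omega\ge2/3,\qquad\text{where }\eta=\frac{\tau_2}{1-\tau_1^2\omega}.$$
Set $y=y'/\varsigma$. The model is admissible, with $\delta^{(k)}=\eta b_k/\varsigma$ of $\ell_1$-norm at most $4\tau_2\le h$, and with $\beta^{(0)}=\rho v$ for $\rho=\eta\tau_1\omega/\varsigma\asymp\tau_1\tau_2$.

For $Q=N(0,I_{p+1})$, Gaussian integration gives
$$\int\frac{dP_k\,dP_l}{dQ}=\det(I-A_kA_l)^{-1/2}=\big(1-\|f\|_2^2\,b_k^\top b_l\big)^{-1}.$$
We have $\sum_kb_k=0$ and $\sum_{k,l}(b_k^\top b_l)^2=K-1$. Since $(1-a)^{-1}\le1+a+2a^2$ for $a\le1/2$,
$$\mathrm{KL}(\bar P\|Q)\le\chi^2(\bar P\|Q)\le2\|f\|_2^4/K\le8\tau_1^4/K .$$
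Give the target the design $N(0,I)$. By Lemma 2, the total divergence is at most
$$8n_S\tau_1^4+K\log(N+1)+n_T\rho^2/2\le c_1H.$$
Lemma 1 gives $\mathcal R_{\rm pool}\gtrsim\tau_1^2\tau_2^2$, which is the claim. ∎

### A.4 Proof of Theorem 3

Let $g\sim N(0,I_p)$, and write $\gamma(\mathcal T)=\mathbb E\sup_{t\in\mathcal T}|g^\top t|$. We use three published results.

- **(F1) Talagrand's comparison** (Vershynin, 2018, Section 8.6). If $\mathbb Ee^{\theta^\top x}\le e^{a^2\|\theta\|_2^2/2}$ for all $\theta$, then every seminorm satisfies $(\mathbb E\|x\|^2)^{1/2}\le Ca\,\mathbb E\|g\|$.
- **(F2) Pisier's $K$-convexity bound** (Pisier, 1989, Chapter 2). For every norm on $\mathbb R^p$ and every square-integrable $F:\mathbb R^p\to\mathbb R^p$, the matrix $G=\mathbb E[F(g)g^\top]$ satisfies $(\mathbb E\|Gg\|^2)^{1/2}\le C\log p\,(\mathbb E\|F(g)\|^2)^{1/2}$.
- **(F3) Matrix deviation** (Vershynin, 2018, Theorem 9.1.1, after whitening). If $X$ has $n$ i.i.d. rows from a law in $\mathcal D$ with covariance $\Sigma$, then $\mathbb E\sup_{t\in\mathcal T}\big|\|Xt\|_2-\sqrt n\|\Sigma^{1/2}t\|_2\big|\lesssim\gamma(\mathcal T)$.

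Duality reverses (F1) at the cost of a logarithm. The idea of dualizing (F1) appears in work on Sidon systems (Pisier, 2017).

**Lemma 6 (Reverse comparison).** *If the law of $x$ is in $\mathcal D$, then every seminorm satisfies $\mathbb E\|g\|\lesssim\log p\,(\mathbb E\|x\|^2)^{1/2}$.*

**Preparation.** Fit a Lasso $\tilde\beta$ on half of the target sample. By Section A.2, $\|\tilde\beta-\beta^{(0)}\|_2\le1$ with probability at least $0.95$. Condition on such a $\tilde\beta$ and subtract $x^\top\tilde\beta$ from all remaining responses. Sparsity is not used again, so we may assume that $\|\beta^{(0)}\|_2\le1$ and $\|\beta^{(k)}\|_2\le2$.

Let $(x,\mu)$ be the covariate and noiseless response from a uniformly chosen source. The class $\mathcal D$ is closed under mixtures, so it contains the law of $x$.

**Lemma 7 (Noiseless moments).** *Fix an integer $d\ge1$ and a function $0\le W\le1$, and let*
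$$\mathcal Q(b_1,\dots,b_d)=\mathbb E\Big[W(x)\prod_{l=1}^d(\mu-x^\top b_l)^2\Big].$$
*The merged source sample determines a polynomial $\hat{\mathcal Q}$ such that, with probability at least $0.95$,*
$$\sup_{\|b_l\|_2\le2}|\hat{\mathcal Q}-\mathcal Q|\le\xi_d:=(C_1dp)^d/\sqrt N .$$

We work on this event below. Off it, the estimators may be defined arbitrarily.

**Part (a).** Take $d=K$ and $W=1$, and define the compact set
$$\mathcal I=\Big\{b:\ \|b\|_2\le1,\ \ \min_{\|\delta_1\|_1,\dots,\|\delta_K\|_1\le h}\hat{\mathcal Q}(b+\delta_1,\dots,b+\delta_K)\le\xi_K\Big\}.$$
It contains $\beta^{(0)}$, because $\mathcal Q(\beta^{(1)},\dots,\beta^{(K)})=0$.

Each feasible tuple $(b,\delta_1,\dots,\delta_K)$ gives a polynomial
$$f(x,\mu)=\prod_l\big(\mu-x^\top(b+\delta_l)\big),\qquad\mathbb Ef^2\le2\xi_K.$$
These polynomials form a compact family whose span has dimension at most $(p+1)^K$. Choose from the family a basis $(f_j)$ of the span with maximal absolute determinant. By Cramer's rule, every member of the family has coefficients in $[-1,1]$ in this basis. Hence all members are bounded pointwise by
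$$F=\sum_j|f_j|,\qquad\text{and}\qquad\mathbb EF^2\le2(p+1)^{2K}\xi_K .$$

Some factor of $f$ has absolute value at most $F^{1/K}$. Therefore, simultaneously for all $b\in\mathcal I$,
$$|\mu-x^\top b|\le h\|x\|_\infty+F^{1/K}.$$
Let $\mathcal T=\mathcal I-\beta^{(0)}$. The seminorm $\sup_{t\in\mathcal T}|x^\top t|$ is at most twice the right-hand side. Lemma 6, the bound $\mathbb E\|x\|_\infty^2\lesssim\log p$, and Jensen's inequality now give
$$\gamma:=\gamma(\mathcal T)\lesssim\log p\,\Big(h\sqrt{\log p}+\sqrt{Kp^3}\,N^{-1/(4K)}\Big).$$

Let $\hat\beta$ be the least squares estimator over $\mathcal I$ on the other half $(X,y)$ of the target sample, and let $\Delta=\hat\beta-\beta^{(0)}$. Then
$$\|X\Delta\|_2^2\le2\sup_{t\in\mathcal T}|\epsilon^\top Xt|.$$
By (F1), applied conditionally on $\epsilon$, the right-hand side has expectation $O(\sqrt{n_T}\,\gamma)$. Markov's inequality and (F3) give, with probability at least $0.9$,
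$$\|\Delta\|_2^2\lesssim\gamma/\sqrt{n_T}+\gamma^2/n_T .$$
Since also $\|\Delta\|_2\le2$, we conclude that $\|\Delta\|_2^2\lesssim\gamma/\sqrt{n_T}$. The total failure probability is below $1/4$.

**Part (b).** Let $\omega(x)=1\vee\|x\|_\infty$ and $W=\omega^{-2d}$. The condition on $N$ says that $\xi_d\le h^{2d}$. Define
$$\mathcal I=\{b:\ \|b\|_2\le1,\ \hat{\mathcal Q}(b,\dots,b)\le2h^{2d}\}.$$
This set contains $\beta^{(0)}$, because $|\mu-x^\top\beta^{(0)}|\le h\omega$. Every $b\in\mathcal I$ satisfies $\mathcal Q(b,\dots,b)\le3h^{2d}$.

Suppose that $\mathcal T\subset\mathcal I$ has $2^d$ points and is $\eta$-separated in $\ell_2$. The variable $Y=\max_{b\in\mathcal T}|\mu-x^\top b|/\omega$ satisfies $\mathbb EY^{2d}\le3\cdot2^dh^{2d}$, so $(\mathbb EY^4)^{1/4}\le2h$. By Cauchy–Schwarz, the seminorm
$$\max_{b,b'\in\mathcal T}|x^\top(b-b')|\le2Y\omega$$
has $L^2$-norm $O(h\sqrt{\log p})$. Sudakov's minoration and Lemma 6 then give $\eta\sqrt d\lesssim h\log^{3/2}p$.

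So for $\eta=Ch\log^{3/2}p/\sqrt d$ with $C$ large, a maximal $\eta$-separated subset of $\mathcal I$ has fewer than $2^d$ points. One of them lies within $\eta$ of $\beta^{(0)}$. Let $\hat\beta$ be the least squares estimator over this subset on the second half of the target sample.

If $d>cn_T$, the claim follows from $\|\hat\beta-\beta^{(0)}\|_2\le2$. Otherwise, a union bound shows that with probability at least $0.9$, all its points $b$ satisfy
$$\|X(b-\beta^{(0)})\|_2^2\asymp n_T\|b-\beta^{(0)}\|_2^2,\qquad|\epsilon^\top X(b-\beta^{(0)})|\lesssim\sqrt d\,\|X(b-\beta^{(0)})\|_2 .$$
Comparing the loss of $\hat\beta$ with that of the point nearest to $\beta^{(0)}$ gives $\|\hat\beta-\beta^{(0)}\|_2^2\lesssim\eta^2+d/n_T$. ∎

### A.5 Proof of the Corollaries

**Corollary 1.** The upper bounds are Theorem 2. For the lower bounds, apply Theorem 1 with $M=K$. In case 1 we have $L\lesssim\log K$, so $B^2\gtrsim L$ and $r_K\gtrsim L$. By (4), the third entry of the minimum is then $\gtrsim H/n_T$. In case 2 we have $(H/N)^{1/r_K}\ge H/n_T$ and $B\ge1$, so the minimum is at least $(h^2\wedge H/n_T)/L$.

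**Corollary 2.** The labeled rate follows from (1) and (2). If $N\le s^{r_K+1}$, then case 2 of Corollary 1 applies, with $\mathcal U\asymp1/s$ and $L\lesssim K\log s$. If $N\ge s^{21K}$, then $\sqrt{Kp^3}\,N^{-1/(4K)}\le s^{-0.65}\le h$, and Theorem 3(a) applies.

**Corollary 3.** The first two terms of the lower bound come from (2). If $2\log^2N\le c_0H$, apply Theorem 1 with $M=\lceil\log N\rceil$. Then $r_M\ge L/2$, and (4) gives $\mathcal R_{\rm pool}\gtrsim h^2/\log N$. Otherwise
$$h^2/\log N\lesssim h^2/\sqrt H\le h/\sqrt{n_T},$$
so the third term is absorbed by the second.

For the upper bound, let $d=\lfloor h\sqrt{n_T}\wedge(c\log N/\log p)\rfloor$. If $d\ge2$, Theorem 3(b) applies for small $c$, because $d\le p$ and $h^{-2}\le p$. It gives $O(\Phi\log^4p)$. If $d<2$, then $\log N\lesssim\log p$, and Theorem 2 suffices. ∎

## B Proof of Technical Lemmas

### B.1 Proof of Lemma 1

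Since $s\le\sqrt p$, the sparse Varshamov–Gilbert bound gives a subset of $\mathcal V$ with pairwise squared distances at least $1/2$ and log-cardinality at least $4c_1H$. By Fano's inequality, every test among these models has worst-case error probability at least
$$1-\frac{c_1H+\log2}{4c_1H}\ge\frac12.$$
An estimate with squared error below $\rho^2/8$ identifies the model, and the claim follows. ∎

### B.2 Proof of Lemma 2

Generate a sample from $\bar P^{\otimes n}$ using uniform latent labels. Conditioning on equal label counts gives $\mathbb P$. The equal count vector is the most likely of at most $(n+1)^M$ possibilities, so $d\mathbb P/d\bar P^{\otimes n}\le(n+1)^M$. Every marginal of $\mathbb P$ equals $\bar P$, and hence
$$\mathrm{KL}(\mathbb P\|Q^{\otimes n})=\mathrm{KL}(\mathbb P\|\bar P^{\otimes n})+n\,\mathrm{KL}(\bar P\|Q).$$
The density bound controls the first term. ∎

### B.3 Proof of Lemma 3

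First, $|E_\tau|\le|D|+1/2\le(w+r-1)/2\le3q/2$.

Let $f$ be the density of $D+U_0$, which is continuous and compactly supported. For every $g\in\mathcal G+\mathbb Z$, we have $\mathbb P(\operatorname{rd}(D-\tau)=g)=f(g+\tau)$, and both sides vanish when $g\notin\mathcal G$. Thus
$$\mathbb EE_\tau^j=\sum_{g\in\mathcal G+\mathbb Z}(g+\tau)^jf(g+\tau).$$
The right-hand side is continuous and $1$-periodic in $\tau$. Up to a unimodular factor, its $l$-th Fourier coefficient is the $j$-th derivative at $2\pi l$ of the characteristic function of $D+U_0$.

That characteristic function is a product of $r$ factors. Each factor vanishes at $2\pi l$ for $l\ne0$, because $w$ is an integer. So for $j\le r-1$ only the constant Fourier coefficient remains, and it equals $\int a^jf(a)\,da$. ∎

### B.4 Proof of Lemma 4

Write $n=M'$, $\alpha=J/w$ and $a_\sigma=(a_{\sigma(j)})_{j\le n}$. All constants in this proof are absolute.

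**Mean.** Changing the signs of $z$ and $D$ shows that $\mathbb E\alpha=0$. For $j\ne k$, we have $\mathbb E[a_{\sigma(j)}\mid\alpha]=-\alpha/(n-1)$. Hence $\mathbb Ex=0$.

**Tails.** By (5), $|T|\le wB|t|/(2R)\le w|t|$. Also $w\ge q/B\ge\sqrt r/3$, so $\|D\|_{\psi_2}\lesssim w+\sqrt r\lesssim w$. Since $|J|\le|D|+|T|+1/2$, it follows that $\|\alpha\|_{\psi_2}\lesssim1$.

The first $m$ list entries have absolute value at most $(r-1)/w\le2B$. By (5),
$$\frac1n\sum_ie^{a_i^2/4}\le e^{1/4}+\frac mne^{B^2}\le7 .$$
So a uniformly chosen list entry has bounded $\psi_2$-norm.

We next compare a uniform permutation $\sigma'$ with sampling with replacement, adapting Hoeffding (1963). Draw $I_1,\dots,I_n$ independently and uniformly from $\{1,\dots,n\}$. For each value that occurs, choose one position $j$ holding it uniformly at random, and set $\sigma'(j)=I_j$. Assign the unused values to the unused positions uniformly at random.

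This construction is invariant under relabeling values and under relabeling positions. Hence $\sigma'$ is uniform. Given $\sigma'$, the index $I_j$ equals $\sigma'(j)$ with probability $1-(1-1/n)^n$, and is otherwise uniform over the other values. Since $\sum_ia_i=0$,
$$\mathbb E[a_{I_j}\mid\sigma']=\big(1-(1-1/n)^{n-1}\big)\,a_{\sigma'(j)}.$$
The coefficient is at least $1/2$, so Jensen's inequality gives
$$\|\theta^\top a_{\sigma'}\|_{\psi_2}\le2\Big\|\sum_j\theta_ja_{I_j}\Big\|_{\psi_2}\lesssim\|\theta\|_2 .$$

Finally, $\sigma$ can be obtained from an independent $\sigma'$ by swapping the value $\ell$ into position $k$. The swap changes $\theta^\top a_{\sigma'}$ by at most $\sqrt2\,\|\theta\|_2\,(|\alpha|+|a_{\sigma'(k)}|)$. Adding the Gaussian contributions of $\zeta$ and $z$ shows that every unit projection of $x$ has bounded $\psi_2$-norm. Together with $\mathbb Ex=0$, this gives the first condition in Assumption 1.

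**Covariance.** Decompose $\theta\in\mathbb R^n$ orthogonally as
$$\theta=\theta_A\,\mathbf 1/\sqrt n+\theta_B\,(e_k-\mathbf 1/n)+\theta',\qquad\theta'_k=0,\quad\mathbf 1^\top\theta'=0 .$$
For $\phi\in\mathbb R^{p-n}$,
$$\theta^\top u+\phi^\top z=\theta_A\zeta+(\theta_B\alpha+\phi^\top z)+\theta'^\top a_\sigma .$$
The three terms are uncorrelated, because $\zeta$ is independent of the others and the last term is centered given $(z,D)$. The first term has variance $\theta_A^2$.

Let $V$ be the variance of the second term. If $r\ge3$, Lemma 3 gives $\operatorname{Var}(J\mid z)=\operatorname{Var}(D+U_0)\ge w^2/12$. If $r=2$, then $q=w=1$ and $\operatorname{Var}(J\mid z)=1/4-T^2$, with $\mathbb ET^2\le1/16$. In both cases $V\ge\theta_B^2/12$. The triangle inequality gives $\|\phi\|_2\le\sqrt V+C|\theta_B|$, so $V\gtrsim\theta_B^2+\|\phi\|_2^2$.

If $n=2$, then $\theta'=0$. If $n\ge3$, the variance formula for a uniform permutation gives
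$$\operatorname{Var}(\theta'^\top a_\sigma\mid z,D)=\frac{\|\theta'\|_2^2}{(n-1)(n-2)}\sum_{\substack{i<j\\ i,j\ne\ell}}(a_i-a_j)^2 .$$
By symmetry of the list, we may assume that $a_\ell\le0$. Since $w\le m/2$, at least $m/4$ of the first $m$ entries are $\ge1/4$. Counting the padding, at least $(n-1)/4\ge n/8$ entries are $\ge1/4$. After $a_\ell$ is deleted, at least $\lceil n/2\rceil-1\ge n/4$ entries are $\le0$. The conditional variance is therefore at least $\|\theta'\|_2^2/512$.

Summing the three variances gives $\operatorname{Cov}(x)\succeq cI$. ∎

### B.5 Proof of Lemma 5

Let $\varphi$ be the standard normal density, $\mathrm{He}_j$ the Hermite polynomials, and $m_j(\nu)$ the moments of $\nu$. The density of $\nu*N(0,1)$ is $\varphi\sum_jm_j(\nu)\mathrm{He}_j/j!$. Since $\nu'$ is centered, Jensen's inequality bounds the density of $\nu'*N(0,1)$ below by $e^{-A^2/2}\varphi$. Orthogonality then gives
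$$\mathrm{KL}\le\chi^2\le e^{A^2/2}\sum_{j\ge r}\frac{(m_j(\nu)-m_j(\nu'))^2}{j!}\le4e^{3A^2/2}\frac{A^{2r}}{r!}\le\Big(\frac{25A^2}r\Big)^r .$$
The last step uses $A^2\le r$, $r!\ge(r/e)^r$ and $r\ge2$. ∎

### B.6 Proof of Lemma 6

By adding $\varepsilon\|\cdot\|_2$ and letting $\varepsilon\downarrow0$, we may assume that $\|\cdot\|$ is a norm. Let $\|\cdot\|_*$ be its dual, and let $F$ be its gradient, which exists almost everywhere. Then $\|F(g)\|_*\le1$ and $F(g)^\top g=\|g\|$.

Put $G=\mathbb E[F(g)g^\top]$ and $\Sigma=\operatorname{Cov}(x)$. Then
$$\mathbb E\|g\|=\operatorname{tr}G=\mathbb E\big[x^\top G\Sigma^{-1}x\big]\le(\mathbb E\|x\|^2)^{1/2}\,(\mathbb E\|G\Sigma^{-1}x\|_*^2)^{1/2}.$$
The vector $\Sigma^{-1}x$ satisfies the hypothesis of (F1) with $a^2=\kappa^3$. So the last factor is $O(\mathbb E\|Gg\|_*)$, which is $O(\log p)$ by (F2). ∎

### B.7 Proof of Lemma 7

Let $Z=(x,\mu)$ and $\mathcal M=\mathbb E[W(x)Z^{\otimes2d}]$. Then
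$$\mathcal Q(b_1,\dots,b_d)=\Big\langle\mathcal M,\ \bigotimes_{l}(-b_l,1)^{\otimes2}\Big\rangle,$$
and the second tensor has Frobenius norm at most $5^d$.

In every source, $\mathbb E[\mathrm{He}_j(y)\mid x]=\mu^j$. Replace $\mu^j$ by $\mathrm{He}_j(y)$ in each entry and average over the merged source sample. This gives an unbiased estimator $\hat{\mathcal M}$ that uses no labels.

We have $\mathrm{He}_j(y)=\mathbb E_\zeta(y+i\zeta)^j$ for $\zeta\sim N(0,1)$. Hölder's inequality and sub-Gaussian moment bounds therefore show that each summand has second moment at most $(Cd)^{2d}$. Since $Kn_S\ge N/2$,
$$\mathbb E\|\hat{\mathcal M}-\mathcal M\|_F^2\le2(p+1)^{2d}(Cd)^{2d}/N .$$
Define $\hat{\mathcal Q}$ by substituting $\hat{\mathcal M}$ for $\mathcal M$. Markov's and Cauchy–Schwarz inequalities give the claim. ∎
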